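\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Ap}{Assumption}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
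\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Optimal Feedback in Testing the Deviation\\ of a High-dimensional Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the choice of strategy in two-armed bandit (TAB) tests of $H_0:\|\bmu\|>d_0$ against $H_1:\|\bmu\|\le d_0$. These tests use a sign rule, which is known to be optimal for independent rewards. In high dimensions the rewards are dependent, with a strength $\beta>0$, and we determine exactly when the rule stays optimal. Among strategies based on past rewards it is never uniformly most powerful. It is admissible if and only if $\beta m^2\le4(1+\beta)$, where $m$ is an explicit function of $\beta$ and the level $\alpha$. Otherwise, pausing the feedback once raises the power at every local alternative. As $\alpha\to0$, we find the least possible power loss relative to the one-sided $z$-test, with its sharp constant and uniformly in $\beta$, and a paused rule that attains it. For fixed $\beta$ this loss is $\alpha^{\beta+o(1)}$, against order $(\log(1/\alpha))^{-1/2}$ for the sign rule. If strategies may also consult the training sample, the sign rule is always inadmissible.
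\end{abstract}
\noindent{\bf Keywords:} High-dimensional equivalence test; Two-armed bandit (TAB) process; Admissibility; Most stringent test.

\section{Introduction}
\subsection{The problem of choosing a strategy}
An equivalence test looks for evidence that a mean is close to a reference value, which we place at the origin. For independent observations $\bx_1,\dots,\bx_T\in\R^n$ with mean $\bmu$ and covariance matrix $\bSig$, and a fixed margin $d_0>0$, the hypotheses are
\begin{equation}\label{hyp}
H_0:\|\bmu\|>d_0\quad\text{versus}\quad H_1:\|\bmu\|\le d_0.
\end{equation}
Chen, Liu and Yao \cite{CLY} treat \eqref{hyp} for $n$ comparable to $T$ by extending the univariate two-armed bandit (TAB) method of \cite{CYZ}. A training sample is used to turn the remaining observations into scalar rewards $X_t$ with mean $\|\bmu\|^2-d_0^2$. Before seeing $X_t$, the statistician picks an arm $\theta_t=\pm1$, and $H_0$ is rejected when $|\sum_t\theta_tX_t|$ is large. The arm is picked by the \emph{sign rule}: its sign is opposite to that of the current total.

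We ask whether this rule, inherited from the univariate case, is still the best one in high dimensions, and what should replace it if it is not.

\subsection{Breakdown of the classical optimality argument}
For independent rewards the question is settled. By \cite[Theorem 3.3]{CFZ}, the sign rule asymptotically optimizes symmetric monotone functions of the total, as in the bang-bang control problem of \cite{Benes}. On the boundary of the null, the normalized total is asymptotically standard normal under every strategy. All strategies therefore share one critical value, and the sign rule is uniformly most powerful among them; see \cite[\S2.2]{WWZYS}.

The high-dimensional rewards share the error of the training sample. The null law of the total then depends on the strategy, so a strategy may gain by lowering its own critical value. One has to optimize a functional of two processes, the controlled sum and the plain sum of the rewards. Results on utilities of the total alone, such as \cite{CFZ} and the characterization of myopic optimality in \cite{CLZ}, do not cover this.

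The closest results on pairs of processes concern co-adapted couplings. Synchronous coupling is optimal for adapted Wasserstein costs \cite{BT,BKR}, it can fail for other finite-horizon criteria \cite{JMS}, and reflected and synchronous phases are combined in \cite{Kendall}. The sign rule is a synchronous coupling, but our payoff need not have the monotonicity that makes such couplings optimal.

\subsection{Paused feedback for high-dimensional \texorpdfstring{\eqref{hyp}}{(1)}}
We introduce the \emph{paused rule}. It follows the sign rule, except that it holds one arm while the sum of the rewards first crosses a prescribed interval. Let $\beta>0$ be the dependence parameter of \cite{CLY}, recalled in \eqref{par}. Our contributions are the following.
\begin{enumerate}[(i)]
\item \emph{Exact range of optimality.} At a fixed level, the sign rule is most powerful precisely against the local alternatives up to an explicit finite threshold. We also give a necessary and sufficient condition for its admissibility (Theorems \ref{thmMP} and \ref{thmAdm}).
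\item \emph{The most stringent test.} At small levels we find the least possible loss of power relative to the one-sided $z$-test, with its sharp constant and uniformly in $\beta$. An explicit paused rule attains it (Theorem \ref{thmStr}).
\item \emph{Use of the training sample.} If strategies may consult the training sample, the sign rule is always inadmissible. For $\beta<1$ and small levels, such strategies detect alternatives that the $z$-test on the same rewards misses (Theorem \ref{thmInf}).
\end{enumerate}
We are not aware of earlier optimality results for TAB tests with dependent rewards. We make no claim of superiority over tests built on the full-sample U-statistic of \cite{CQ}.

The one-sample results are stated in \S\ref{one} and carried over to two samples in \S\ref{two}. Some numerical values are given in \S\ref{num}. Proofs are in the Appendix. The following notation is used throughout.
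\begin{enumerate}
\item $\phi$ and $\bar\Phi$ are the standard normal density and upper tail, $\bar\Phi(u_\alpha)=\alpha$, and $\phi_v$ is the density of $\cN(0,v)$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, $\Rightarrow$ is weak convergence, and $a\sim b$ for numbers means $a/b\to1$.
\item An integral with no stated measure is a Lebesgue integral, and $\nu(f)=\int f\,d\nu$.
\end{enumerate}

\section{One-sample case}\label{one}
We define the tests in \S\ref{stat} and explain the pause in \S\ref{rat}. Limiting rejection probabilities are described in \S\ref{dist}, and the main theorems follow in \S\ref{power} and \S\ref{inf}.

\subsection{Test statistics for \texorpdfstring{\eqref{hyp}}{(1)}}\label{stat}
The model is that of \cite{CLY}.
\begin{Ap}\label{A1}
$T=T_1+T_2\to\infty$, $T_2/T_1\to r\in(0,\infty)$ and $n/T\to c_0\in[0,\infty)$.
\end{Ap}
\begin{Ap}\label{A2}
$\bx_t=\bmu+\bGa\by_t$ with $\bGa\bGa'=\bSig$, and $\|\bmu\|$, $\|\bSig\|$, $\|\bSig^{-1}\|$ are bounded. The entries of all the $\by_t$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments.
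\end{Ap}
Let $\bar\bx$ be the mean of the training sample $\bx_1,\dots,\bx_{T_1}$. For $t\le T_2$ put
\[
X_t=\bar\bx'\bx_{T_1+t}-d_0^2,\qquad \hat s^2=\frac1{T_2}\sum_{j=1}^{T_2}X_j^2,\qquad \cM_t=\frac1{\hat s\sqrt{T_2}}\sum_{j=1}^t\theta_jX_j .
\]
As usual for bandits, a \emph{strategy} makes $\theta_t\in\{-1,1\}$ a measurable function of $X_1,\dots,X_{t-1}$. We also allow independent randomization. The sign rule takes $\theta_t=1$ if $\cM_{t-1}\le0$ and $\theta_t=-1$ otherwise. Define
\begin{equation}\label{par}
\sigma^2=\bmu'\bSig\bmu+\frac{\tr(\bSig^2)}{T_1},\qquad
\kappa_T=\frac{\sqrt{T_2}\,(d_0^2-\|\bmu\|^2)}{\sigma},\qquad
\beta_T=\frac{T_2\,\bmu'\bSig\bmu}{T_1\sigma^2}.
\end{equation}
For bounded $\kappa_T$ these agree asymptotically with the parameters of \cite{CLY}. A \emph{$(\kappa,\beta)$-sequence} is a sequence of models satisfying the assumptions with $\kappa_T\to\kappa\in\R$ and $\beta_T\to\beta$. We fix a value $\beta$ for which a $(0,\beta)$-sequence exists. Necessarily $0<\beta\le r$, and we write
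\[
v=1+\beta,\qquad \rho=\beta/v .
\]

A \emph{TAB test} uses a strategy for each $T$ and rejects when $|\cM_{T_2}|>\hat z_T$. We require a constant $z>0$ and a function $\Pi$ on $\R$ such that, along every $(\kappa,\beta)$-sequence, $\hat z_T\to z$ in probability and the rejection probability tends to $\Pi(\kappa)$. We call $z$ the \emph{critical value} and $\Pi$ the \emph{power function}. The test has \emph{level} $\alpha$ if $\Pi(\kappa)\le\alpha$ for all $\kappa\le0$.

To define the paused rule, let $\tilde s^2$ be the mean square of the first $T_0=\lceil T_2^{1/3}\rceil$ rewards (set $\tilde s=1$ if they all vanish), and let
\[
\cW_t=-\frac1{\tilde s\sqrt{T_2}}\sum_{j=1}^tX_j,\qquad t_x=\min\{t:\cW_t\le-x\}.
\]
For $a>0$ and $b\ge0$, the \emph{paused rule} $(a,b)$ takes
\[
\theta_t=-1\ \text{ if }t_a<t\le t_{a+b},\qquad\text{and follows the sign rule otherwise.}
\]
For large $T$ this is a strategy, because $|\cW_t|\le T_0/\sqrt{T_2}<a$ for $t\le T_0$. The case $b=0$ is the sign rule.

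\subsection{Rationale of the paused rule}\label{rat}
The process $\cW$ behaves like $W_s=\lambda s+B_s$, $s\in[0,1]$, where $B$ is a Brownian motion and the drift $\lambda\sim\cN(\kappa,\beta)$ comes from the training sample. The endpoint $W_1$ is sufficient for $\kappa$, so one would like to reject exactly when $W_1$ is large.

No strategy can do this. Under Wiener measure the rejection event has probability $2\bar\Phi(z)$ for every strategy, so at least half of it lies in $\{W_1\le z\}$. The strategy only decides where this surplus goes. The sign rule puts it as far to the right as possible, where it adds the most power.

For independent rewards the null law is Wiener measure, and all locations cost the same size. Here a unit of surplus at $W_1=w$ costs size in proportion to $e^{\rho w^2/2}$. It may then pay to move the surplus towards $0$ and spend the saving on a smaller critical value. The pause carries out this move.

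\subsection{Asymptotic rejection probabilities}\label{dist}
Say that a test has \emph{profile} $\pi:\R\to[0,1]$ if $\Pi(\kappa)=\int\pi(w)\phi_v(w-\kappa)\,dw$ for all $\kappa$. Put
\[
\pi_z(w)=\min\{1,e^{-2z(z-w)}\}.
\]
\begin{pro}\label{proPause}
Let $a,z>0$ and $0\le b\le z$. The paused rule $(a,b)$ with critical value $z$ is a TAB test with profile
\begin{equation}\label{profile}
\pi(w)=\begin{cases}e^{-2(a+b)(a+b+w)},&z-a-2b<w\le z-a,\\ \pi_z(w),&\text{otherwise.}\end{cases}
\end{equation}
If $a+2b\le z$, then $\Pi(\kappa)\le\Pi(0)$ for all $\kappa\le0$. If $\kappa_T\to-\infty$, the rejection probability tends to $0$.
\end{pro}
Note that $\pi_z(w)\phi(w)=\phi(2z-w)$ for $w\le z$. Formula \eqref{profile} says that the pause reflects this increasing function about the midpoint of the window $(z-a-2b,z-a]$. The next result constrains all strategies.
\begin{pro}\label{proAll}
Every TAB test with critical value $z$ has a profile $\pi$, and
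\begin{equation}\label{constraint}
\int\pi\phi=2\bar\Phi(z)=\int\pi_z\phi,\qquad \int_{-\infty}^w\pi\phi\ge\int_{-\infty}^w\pi_z\phi\quad\text{for all }w\in\R.
\end{equation}
\end{pro}
Both propositions are proved in Appendix \ref{appA}.
\begin{remark}
\begin{enumerate}
\item For the sign rule, Proposition \ref{proPause} gives a normal mixture of the bandit distributions of \cite{CYZ}, whereas \cite[Theorem 2.1]{CLY} describes the limit by a two-dimensional SDE. The cumulant expansion there holds the arms fixed when differentiating with respect to the training sample, although they depend on it. We do not use that theorem, and we calibrate all tests by \eqref{profile}.
\item We treat $\beta$ as known. The limit in Proposition \ref{proPause} is unchanged if $z,a,b$ are replaced by consistent estimates, because its proof is pathwise.
\end{enumerate}
\end{remark}

\subsection{Size and power}\label{power}
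From now on $0<\alpha\le0.15$. Let $z_*$ solve $\int\pi_{z_*}\phi_v=\alpha$. The \emph{sign test} uses the sign rule and the critical value $z_*$. Its profile is $\pi_*=\pi_{z_*}$ and its power function is denoted by $\Pi_*$. Let $\nu$ be the probability measure
\[
\nu(dw)\propto(2z_*-w)\,e^{2z_*w}\phi_v(w)1_{\{w<z_*\}}\,dw,
\]
and let $m$ be its mean. We show in \S\ref{pfMP} that
\begin{equation}\label{mbound}
0<u_\alpha-1/u_\alpha<m/\sqrt v<u_{\alpha/2}.
\end{equation}
With $f_k(x)=(e^{kx}-1)/k$ and $f_0(x)=x$, define
\[
\Psi(k)=\max_{0\le w\le z_*}w\int f_k(x-w)\,\nu(dx),\qquad \kappa_*=v\inf\{k\ge0:\rho\Psi(k)>1\}.
\]
Since $f_k(x)$ is nondecreasing in $k$, the continuous function $\Psi$ is nondecreasing. Also $\Psi(0)=m^2/4$, and the choice $w=z_*/2$ shows that $\Psi(k)\to\infty$. Hence $\kappa_*<\infty$.

\begin{thm}\label{thmMP}
Under Assumptions \ref{A1} and \ref{A2}, the sign test is most powerful at $\kappa>0$ among TAB tests of level $\alpha$ if and only if $\kappa\le\kappa_*$. For each $\kappa>\kappa_*$, some paused test of level $\alpha$ is strictly more powerful on all of $[\kappa,\infty)$.
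\end{thm}
Call the sign test \emph{admissible} if no TAB test of level $\alpha$ has $\Pi\ge\Pi_*$ on $(0,\infty)$ with strict inequality somewhere. This is $\alpha$-admissibility in the sense of \cite{LR}, within the class of TAB tests.
\begin{thm}\label{thmAdm}
Under Assumptions \ref{A1} and \ref{A2}, the sign test is admissible if and only if
\begin{equation}\label{crit}
\beta m^2\le4(1+\beta).
\end{equation}
If \eqref{crit} fails, some paused test of level $\alpha$ has $\Pi(\kappa)>\Pi_*(\kappa)$ for every $\kappa>0$.
\end{thm}
By \eqref{mbound}, condition \eqref{crit} holds if $\beta u_{\alpha/2}^2\le4$ and fails if $\beta(u_\alpha-1/u_\alpha)^2\ge4$. At small levels the transition therefore occurs at $\beta u_\alpha^2\sim4$.

We next ask how much can be gained. Put $\omega=\sqrt v\,u_\alpha$. The one-sided $z$-test rejects when $\cW_{T_2}>\omega$. It is based on the cross U-statistic of \cite{KR}, and its power function is $\bar\Pi(\kappa)=\bar\Phi((\omega-\kappa)/\sqrt v)$. By \eqref{constraint} and the Neyman--Pearson lemma, every TAB test of level $\alpha$ has $\Pi<\bar\Pi$ on $(0,\infty)$. A most stringent test minimizes the \emph{shortcoming}
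\[
\cD(\Pi)=\sup_{\kappa>0}\{\bar\Pi(\kappa)-\Pi(\kappa)\}.
\]
\begin{thm}\label{thmStr}
Let $\epsilon=e^{-\beta u_\alpha^2/2}$ and $q=\sqrt{\epsilon(2-\epsilon)}$. As $\alpha\to0$, uniformly in $\beta>0$,
\begin{equation}\label{sharp}
\inf\cD(\Pi)\sim\frac1{\sqrt{2\pi}\,(1+\beta)u_\alpha}\Big\{\log(1+q)-\frac q{1+q}\Big\},
\end{equation}
where the infimum is over all TAB tests of level $\alpha$. It is asymptotically attained by the paused rule with
\begin{equation}\label{optpar}
a=\min\{\omega,\ \omega^{-1}\artanh q\},\qquad b=(z-a)/2,
\end{equation}
where $z>\omega$ is chosen so that $\Pi(0)=\alpha$. For fixed $\beta$, the sign test has
\begin{equation}\label{signloss}
\cD(\Pi_*)\sim\frac1{\sqrt{2\pi}\,(1+\beta)u_\alpha}\Big\{(1+\beta)\log\frac{2+2\beta}{1+2\beta}-\frac12\Big\}.
\end{equation}
\end{thm}
Here $T\to\infty$ first and $\alpha\to0$ afterwards. Formula \eqref{sharp} covers three cases.
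\begin{itemize}
\item \emph{Case 1.} $\beta u_\alpha^2\to0$. The braces tend to $\log2-\frac12$, which is the constant in \eqref{signloss} at $\beta=0$.
\item \emph{Case 2.} $\beta u_\alpha^2$ has a finite positive limit. The order is the same and the constant is smaller.
\item \emph{Case 3.} $\beta u_\alpha^2\to\infty$. The braces are equivalent to $\epsilon$. For fixed $\beta$ the best shortcoming is $\alpha^{\beta+o(1)}$, while the sign test loses a positive multiple of $(\log(1/\alpha))^{-1/2}$.
\end{itemize}
Dependence thus lets a well chosen strategy come much closer to the $z$-test than independence does.

\subsection{Strategies that consult the training sample}\label{inf}
Call a TAB test \emph{informed} if $\theta_t$ may depend on all of $\bx_1,\dots,\bx_{T_1+t-1}$, the other requirements being unchanged. Our constructions use only one further statistic, the U-statistic of \cite{CQ} on the training sample:
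\[
\cU_T=\frac{\sqrt{T_2}}{\tilde s}\Big\{d_0^2-\frac{2}{T_1(T_1-1)}\sum_{i<j\le T_1}\bx_i'\bx_j\Big\}.
\]
\begin{thm}\label{thmInf}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}[(i)]
\item For all $\alpha$ and $\beta$, some informed test of level $\alpha$ has $\Pi(\kappa)>\Pi_*(\kappa)$ for every $\kappa>0$.
\item Fix $\beta<1$ and put
\[
v_U=v-\frac{(1-\beta)^2}{1+2r-\beta},\qquad c=\max\{1,v_U\}^{1/2}<\sqrt v .
\]
As $\alpha\to0$, there are informed tests of level $\alpha$ with $\Pi(xu_\alpha)\to1$ for every $x>c$. For $x<1$, all informed tests of level $\alpha$ have $\Pi(xu_\alpha)\to0$. If $r\le1/3$, then $c=1$ and the two thresholds coincide.
\end{enumerate}
\end{thm}
For comparison, $\Pi_*(xu_\alpha)\le\bar\Pi(xu_\alpha)\to0$ for every $0<x<\sqrt v$. All four theorems are proved in Appendix \ref{appB}.
\begin{remark}
We do not identify the most powerful strategy at a fixed level when $\kappa>\kappa_*$. Nor do we determine the exact informed threshold when $c>1$ or $\beta\ge1$.
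\end{remark}

\section{Two-sample case}\label{two}
Take two independent samples, each satisfying Assumption \ref{A2}, with means $\bmu_i$, covariance matrices $\bSig_i$ and sizes $m_i+N_0$, $i=1,2$. Suppose that $N_0/m_i$ has a positive finite limit and that $n/N_0$ has a finite limit. The problem is \eqref{hyp} for $\bmu=\bmu_1-\bmu_2$.

Following \cite[\S3]{CLY}, let $\Delta_0$ be the difference of the means of the training samples, of sizes $m_1$ and $m_2$. Let $\Delta_1,\dots,\Delta_{N_0}$ be the paired differences of the other observations. The rewards are $X_t=\Delta_0'\Delta_t-d_0^2$. Set $T_2=N_0$, $\bSig=\bSig_1+\bSig_2$ and $\bK=\bSig_1/m_1+\bSig_2/m_2$, and in \eqref{par} use
\[
\sigma^2=\bmu'\bSig\bmu+\tr(\bSig\bK),\qquad\beta_T=T_2\,\bmu'\bK\bmu/\sigma^2 .
\]
\begin{thm}
With these definitions, Theorems \ref{thmMP}, \ref{thmAdm} and \ref{thmStr} hold for two samples.
\end{thm}
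Indeed, these theorems use the model only through Propositions \ref{proPause} and \ref{proAll}. Their proofs apply with $\Delta_0$, $\Delta_t$ and $\bK$ in place of $\bar\bx$, $\bx_{T_1+t}$ and $\bSig/T_1$. The bounds \eqref{mom} are applied to the stacked noise vectors, and in \S\ref{pfAll} both populations are rescaled by the same factors. The statistic $\cU_T$ is not needed.

\section{Numerical illustration}\label{num}
The values below are rounded evaluations of the limiting formulas, in particular \eqref{zm}. They are not simulations and are not used in the proofs. Equality in \eqref{crit} holds approximately at the following points.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
$\alpha$&0.05&0.01&0.001\\\hline
$\beta$&1.52&0.76&0.43\\
$z_*$&2.81&3.26&3.85\\\hline
\end{tabular}
\end{center}
Inadmissibility therefore occurs inside the range $\beta<1/2$ considered in \cite{CLY}.

For $\alpha=0.05$ and $\beta=0.4$ we have $z_*\approx2.21$ and $m\approx1.87$, so the sign test is admissible. It is nevertheless not most powerful at $\kappa=3$, where its power is about $0.80$. Its shortcoming is about $0.015$, so at such conventional values the gain available from reward-based strategies is small.

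\appendix
\section{Limit theory}\label{appA}
In \S\ref{aux} we prove an invariance principle, a pathwise formula for the paused rule and an inequality valid for all strategies. The two propositions follow in \S\ref{pfPause} and \S\ref{pfAll}. We write $N=T_2$.

\subsection{Auxiliary lemmas}\label{aux}
Let $\lambda_T=\sqrt N(d_0^2-\bar\bx'\bmu)/\sigma$. We condition on one part of the sample, as in \cite{KR}.
\begin{lem}\label{lemInv}
Along a $(\kappa,\beta)$-sequence, $\hat s/\sigma\to1$, $\tilde s/\sigma\to1$ and $\max_t|X_t|/\sqrt N\to0$ in probability. Moreover,
\[
(\cU_T,\lambda_T,\cW_{\lfloor N\cdot\rfloor})\Rightarrow(U,\lambda,W),\qquad W_s=\lambda s+B_s,
\]
where $B$ is a Brownian motion independent of the normal vector $(U,\lambda)$, and
\[
\E U=\E\lambda=\kappa,\quad\Var\lambda=\beta,\quad\Cov(U,\lambda)=2\beta,\quad\Var U=2(r+\beta).
\]
\end{lem}
\begin{proof}
Since $\|\bmu\|\to d_0$, the scale $\sigma$ is bounded away from $0$ and $\infty$. If $\by$ has independent standardized entries with bounded fourth moments, then
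\begin{equation}\label{mom}
\E(\bh'\by)^4\le C\|\bh\|^4,\qquad\Var(\by'\bA\by)\le C\tr(\bA\bA')
\end{equation}
for deterministic $\bh$ and $\bA$. This also applies to normalized sums of the $\by_t$. Hence $\bar\bx'\bSig\bar\bx$ has mean $\sigma^2$ and variance $O(1/T)$.

Given the training sample, the $X_t$ are independent with mean $-\sigma\lambda_T/\sqrt N$ and variance $\bar\bx'\bSig\bar\bx$. Their standardized fourth moments are at most $C$. By the invariance principle under Lyapunov's condition, their standardized partial sums converge to a Brownian motion, uniformly over training samples. As $\lambda_T=O_{\PP}(1)$, Markov's inequality gives the three limits in probability.

It remains to treat $(\cU_T,\lambda_T)$. Put $\be_j=\bx_j-\bmu$, $\bar\be=\bar\bx-\bmu$ and $D=\frac2{T_1(T_1-1)}\sum_{i<j\le T_1}\be_i'\be_j$. Then
\[
\lambda_T=\kappa_T-\sqrt N\,\bmu'\bar\be/\sigma,\qquad(\tilde s/\sigma)\,\cU_T=\kappa_T-\sqrt N(2\bmu'\bar\be+D)/\sigma .
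\]
The variables $\bmu'\bar\be$ and $D$ are uncorrelated. Their variances, multiplied by $N/\sigma^2$, tend to $\beta$ and $2(r-\beta)$. For constants $c_1,c_2$,
\[
c_1\bmu'\bar\be+c_2D=\frac1{T_1}\sum_{j\le T_1}\bh_j'\be_j,\qquad\bh_j=c_1\bmu+\frac{2c_2}{T_1-1}\sum_{i<j}\be_i,
\]
is a martingale sum. By \eqref{mom}, uniformly in $j$, the conditional variance $\bh_j'\bSig\bh_j$ has bounded mean and variance $O(1/T)$, and $\E(\bh_j'\be_j)^4$ is bounded. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives joint normality.
\end{proof}

Let $J$ round the interval $[a,a+2b]$ to its endpoints:
\[
J(x)=a\ \text{ on }[a,a+b),\qquad J(x)=a+2b\ \text{ on }[a+b,a+2b],\qquad J(x)=x\ \text{ elsewhere.}
\]
The next proof uses the classical comparison of a reflected random walk with Lindley's recursion.
\begin{lem}\label{lemPath}
Let $\xi_t=\cW_t-\cW_{t-1}$, $\delta=\max_t|\xi_t|$ and $I_N=-\min_{0\le t\le N}\cW_t$. Under the paused rule, $M_t=(\hat s/\tilde s)\cM_t$ satisfies $\big||M_N|-|\cW_N+J(I_N)|\big|\le5\delta$.
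\end{lem}
\begin{proof}
Outside the pause, $|M_t|=\big||M_{t-1}|+\xi_t\big|$. Suppose the sign rule is used at steps $j+1,\dots,t$, and let $H_j=|M_j|$ and $H_i=(H_{i-1}+\xi_i)^+$. Then
\begin{equation}\label{lind}
0\le|M_t|-H_t\le\delta,\qquad H_t=\cW_t+\max\Big\{|M_j|-\cW_j,\ -\min_{j\le i\le t}\cW_i\Big\}.
\end{equation}
Both claims follow by induction. For the upper bound, note that $|M_i|-H_i$ does not increase if $|M_{i-1}|+\xi_i\ge0$, and that $|M_i|\le\delta$ otherwise.

Taking $j=0$ settles the case $I_N<a$. Otherwise it gives $|M_{t_a}|\le\delta$. During the pause $M$ and $\cW$ have the same increments, and $|\cW_{t_a}+a|\le\delta$. So $|M_t-\cW_t-a|\le2\delta$ there, which settles the case $a\le I_N<a+b$.

If $I_N\ge a+b$, take $j=t_{a+b}$. Then $|\cW_j+a+b|\le\delta$, so $|M_j|-\cW_j$ is within $4\delta$ of $a+2b$. By \eqref{lind}, $|M_N|$ is within $5\delta$ of $\cW_N+\max\{a+2b,I_N\}\ge0$.
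\end{proof}

The last lemma is a comparison argument of the kind used in \cite{IW}.
\begin{lem}\label{lemCoup}
Let $W$ be a Brownian motion in some filtration under a probability $\Q$. Let $M=\int\vartheta\,dW$ with $\vartheta$ predictable and $|\vartheta|=1$. For $z>0$ and $w\le z$,
\[
\Q(|M_1|>z,\ W_1\le w)\ge\bar\Phi(2z-w).
\]
\end{lem}
\begin{proof}
Let $Z=\max\{M,-M,W+z-w\}\ge0$. Two applications of Tanaka's formula give $Z=z-w+\tilde B+\Lambda$, where $\Lambda$ is nondecreasing from $0$ and $\tilde B$ is the integral of a $\pm1$-valued process against $W$. By L\'evy's theorem, $\tilde B$ is a Brownian motion.

Since $Z\ge0$, we have $\Lambda_1\ge\max_{s\le1}(w-z-\tilde B_s)^+$. Thus $Z_1$ dominates the value at time $1$ of a reflected Brownian motion started at $z-w$, and $\Q(Z_1>z)\ge\bar\Phi(w)+\bar\Phi(2z-w)$. Finally, $\{Z_1>z\}$ is the disjoint union of $\{W_1>w\}$ and the event in the lemma.
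\end{proof}

\subsection{Proof of Proposition \ref{proPause}}\label{pfPause}
Let $I=-\min_{[0,1]}W$, which has no atoms. Lemmas \ref{lemInv} and \ref{lemPath} give $|\cM_N|\Rightarrow|W_1+J(I)|$. Since $W_1+J(I)\ge J(I)-I>-z$, the limiting rejection event is $\{W_1+J(I)>z\}$. Its boundary is null, because $(W_1,I)$ has a density.

Given $W_1=w$ and $(U,\lambda)$, the path $W$ is a Brownian bridge from $0$ to $w$. Hence
\[
\PP(I>x\mid W_1=w,U,\lambda)=e^{-2x(x+w)},\qquad x\ge\max\{0,-w\}.
\]
Up to a null set, the event $\{J(I)>z-w\}$ equals $\{I>a+b\}$ if $z-w\in[a,a+2b)$, and $\{I>z-w\}$ otherwise. In the first case $a+b+w\ge z-b\ge0$. This proves \eqref{profile}.

Suppose $a+2b\le z$. On the window, $w\ge0$ and $(a+b)(a+b+w)\le(z-b)(z+b)\le z^2$. So $\pi$ is the sum of the nondecreasing function $\min\{\pi_z,e^{-2z^2}\}$ and a nonnegative function supported on $[0,\infty)$. For each part, the integral against $\phi_v(\cdot-\kappa)$ is maximal over $\kappa\le0$ at $\kappa=0$.

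If $\kappa_T\to-\infty$, then $\sigma$ is still bounded away from $0$ and $\infty$. By the proof of Lemma \ref{lemInv}, so are $\hat s$ and $\tilde s$ in probability. Also $\cW$ is the sum of an asymptotically continuous process and a linear drift whose slope tends to $-\infty$. Thus $I_N\to\infty$ and $\cW_N+I_N\to0$ in probability, and Lemma \ref{lemPath} gives $\cM_N\to0$.\qed

\subsection{Proof of Proposition \ref{proAll}}\label{pfAll}
The conditional variance of the rewards carries information on $\lambda_T$, which a strategy could exploit. We remove this information by randomizing the scale of $\bSig$ slightly.

Take a $(0,\beta)$-sequence $(\bmu,\bSig)$, rescaled so that $\|\bmu\|=d_0$, and fix $\kappa$. Put $\bK=\bSig/T_1$, $\sigma_1^2=\bmu'\bSig\bmu$ and $\sigma_2^2=\tr(\bSig\bK)$, so that $\sigma^2=\sigma_1^2+\sigma_2^2$. Let $V$ be uniform on $[\sigma^2-N^{-1/4},\sigma^2+N^{-1/4}]$. Define $\eta,\chi>0$ by
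\[
\eta^2\sigma_1^2+\eta^4\sigma_2^2=V,\qquad\chi^2=1-\frac{\kappa\sigma}{d_0^2\sqrt N},
\]
so that $\eta=1+O(N^{-1/4})$. Given $V$, draw the data from $\cN(\chi\bmu,\eta^2\bSig)$. Every deterministic choice of values of $V$ gives a $(\kappa,\beta)$-sequence. Hence, under the mixture too, $\hat z_T\to z$ in probability and the rejection probability tends to $\Pi(\kappa)$.

Write $\bar\bx=\chi\bmu+\eta\be$, where $\be\sim\cN(0,\bK)$ is independent of $V$. Define the following functions of $\be$ alone:
\[
\lambda=\kappa-\sqrt{\frac\beta{\bmu'\bK\bmu}}\,\bmu'\be,\qquad
R=(\chi^2-1)\sigma_1^2+2\bmu'\bSig\be+\be'\bSig\be-\sigma_2^2 .
\]
Then $\lambda\sim\cN(\kappa,\beta)$ and $R=O_{\PP}(N^{-1/2})$. Given $(V,\be)$, the rewards are i.i.d.\ normal, with mean and variance
\begin{align*}
-\kappa\sigma/\sqrt N+\chi\eta\,\bmu'\be&=-\lambda\sqrt{(V+R)/N}+o_{\PP}(N^{-1/2}),\\
\eta^2\bar\bx'\bSig\bar\bx&=V+R+o_{\PP}(N^{-1/2}).
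\end{align*}
Errors of size $o(N^{-1/2})$ in these parameters change the law of $N$ observations by $o(1)$ in total variation. Given $\be$, the total variation distance between the laws of $V+R$ and $V$ is at most $N^{1/4}|R|=o_{\PP}(1)$. So the law of the rewards is within $o(1)$ of that of
\[
X_t=-\sqrt{VN}\,(W_{t/N}-W_{(t-1)/N}),\qquad W_s=\lambda s+B_s,
\]
with $V,\lambda,B$ independent.

In this model, let $\PP_\kappa$ be the joint law of $W$, $V$ and the randomization of the strategy. Let $\Q$ be the same law with $\lambda=0$. Averaging the Cameron--Martin density over $\lambda$ gives
\[
d\PP_\kappa/d\Q=\phi_v(W_1-\kappa)/\phi(W_1).
\]
We have $\cM_N=(\sqrt V/\hat s)M_1$, where $M=\int\vartheta\,dW$ and $\vartheta=-\theta_t$ on $((t-1)/N,t/N]$. This integrand is predictable once $V$ and the randomization are put in the initial $\sigma$-field. Also $\sqrt V/\hat s\to1$ in probability.

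Under $\Q$, $M_1$ is standard normal, and the law of $d\PP_\kappa/d\Q$ does not depend on $T$. Hence $\PP_\kappa(||M_1|-z|\le\delta)\to0$ as $\delta\to0$, uniformly in $T$. Bracketing $\hat z_T$ between $z\pm\delta$, we obtain
\[
\Pi(\kappa)=\lim_{T\to\infty}\int\pi^{(T)}(w)\phi_v(w-\kappa)\,dw,\qquad\pi^{(T)}(w)=\Q(|M_1|>z\mid W_1=w).
\]
The function $\pi^{(T)}$ does not depend on $\kappa$, and $\int\pi^{(T)}\phi=2\bar\Phi(z)$. It satisfies the inequality in \eqref{constraint} for $w\le z$ by Lemma \ref{lemCoup}, and for $w>z$ because $\pi^{(T)}\le1=\pi_z$ on $(z,\infty)$. Any weak-$*$ limit point of $\pi^{(T)}$ in $L^\infty(\R)$ is the required profile.\qed

\section{Proofs of the theorems}\label{appB}
By \eqref{constraint}, the measure $\pi\phi\,dw$ is stochastically smaller than $\pi_z\phi\,dw$ and has the same mass. Therefore
\begin{equation}\label{order}
\int\pi g\phi\le\int\pi_zg\phi\qquad\text{for nondecreasing $g$ with }\int|g|\phi<\infty .
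\end{equation}
For strictly increasing $g$, equality forces $\pi=\pi_z$ a.e.

\subsection{Proof of Theorems \ref{thmMP} and \ref{thmAdm}}\label{pfMP}
We first check \eqref{mbound}. Let $\bar z=z_*/\sqrt v$ and $R_i=\int_0^\infty x^ie^{-(1+2\beta)\bar zx-x^2/2}dx$. The substitution $x=(z_*-w)/\sqrt v$ gives
\begin{equation}\label{zm}
\alpha=\bar\Phi(\bar z)+\phi(\bar z)R_0,\qquad\frac m{\sqrt v}=\bar z-\frac{\bar zR_1+R_2}{\bar zR_0+R_1}.
\end{equation}
As $0<\phi(\bar z)R_0<\bar\Phi(\bar z)$, we have $u_\alpha<\bar z<u_{\alpha/2}$. The density $(\bar z+x)e^{-\bar zx-x^2/2}$ on $(0,\infty)$ has survival function $e^{-\bar zx-x^2/2}$, so its mean is below $1/\bar z$. The last fraction in \eqref{zm} is its mean after tilting by the decreasing factor $e^{-2\beta\bar zx}$, and is smaller still. Since $u_\alpha>1$, \eqref{mbound} follows.

For $x>0$ let
\[
\nu_x(dw)=p(x)^{-1}\,2(2x-w)e^{-2x(x-w)}\phi_v(w)1_{\{w<x\}}\,dw,
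\]
where $p(x)>0$ is the normalizing constant. Then $\nu_{z_*}=\nu$. Differentiating $\pi_x$ in $x$ gives
\begin{equation}\label{mix}
(\pi_z-\pi_*)(w)\phi_v(w)\,dw=\int_z^{z_*}p(x)\,\nu_x(dw)\,dx .
\end{equation}
For $x<x'$, the ratio $d\nu_x/d\nu_{x'}\propto\frac{2x-w}{2x'-w}e^{-2(x'-x)w}1_{\{w<x\}}$ is nonincreasing and nonconstant. So $\nu_x(f_k)$ is strictly increasing in $x$. Finally, put $\ell=\phi_v/\phi$, so that $\ell'(w)=\rho w\ell(w)$.

\subsubsection{Situation 1: \texorpdfstring{$\rho\Psi(k)\le1$}{optimality}}
Let $k\ge0$ and $g=\ell\,(f_k-\nu(f_k))$. Then
\[
g'(w)=\ell(w)e^{kw}\Big\{1-\rho w\int f_k(x-w)\,\nu(dx)\Big\}.
\]
The integral is negative for $w>z_*$. For $w<0$ it is at least $m-w>0$. So $g'\ge0$ on $\R$, and $g$ is strictly increasing because it is analytic and nonconstant. For any TAB test, \eqref{order} and \eqref{mix} give
\begin{equation}\label{lag}
\int(\pi-\pi_*)g\phi\le\int(\pi_z-\pi_*)g\phi=\int_z^{z_*}p(x)\{\nu_x(f_k)-\nu(f_k)\}\,dx\le0 .
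\end{equation}
The left side vanishes only if $z=z_*$ and $\pi=\pi_*$ a.e.

For $k>0$, the left side of \eqref{lag} equals
\[
\frac{e^{vk^2/2}}k\{\Pi(vk)-\Pi_*(vk)\}+\frac{\nu(e^{k\cdot})}k\{\alpha-\Pi(0)\}.
\]
Hence $\Pi(vk)\le\Pi_*(vk)$ for every test of level $\alpha$. This proves optimality for $0<\kappa\le\kappa_*$.

For $k=0$, the condition $\rho\Psi(0)\le1$ is \eqref{crit}. Suppose a test of level $\alpha$ has $\Pi\ge\Pi_*$ on $(0,\infty)$. Both functions are smooth, so $\Pi(0)=\alpha$ and $\Pi'(0)\ge\Pi_*'(0)$. The left side of \eqref{lag} is then $v\{\Pi'(0)-\Pi_*'(0)\}\ge0$, which forces $\pi=\pi_*$. So the sign test is admissible.

\subsubsection{Situation 2: \texorpdfstring{$\rho\Psi(k)>1$}{improvement}}\label{improve}
Let $k\ge0$ and choose $y\in(0,z_*)$ with $\rho y\int f_k(x-y)\nu(dx)>1$. Fix $z_0\in(y,z_*)$. For $0<b<\min\{y,z_0-y\}$ and $z\in[z_0,z_*]$, let $\pi$ be the profile \eqref{profile} with $a=z-y-b$. Then $a>0$, $a+2b\le z$, and the window is $(y-b,y+b]$.

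On the window, $\pi\phi$ is the reflection of the strictly increasing function $\pi_z\phi$. Therefore $\psi(w)=\int_{-\infty}^w(\pi-\pi_z)\phi$ is positive for $|w-y|<b$ and zero elsewhere. For smooth $f$, integration by parts gives
\begin{equation}\label{parts}
\int(\pi-\pi_z)f\phi_v=-\int\{f'(w)+\rho wf(w)\}\ell(w)\psi(w)\,dw .
\end{equation}
Taking $f=1$ shows that $\Pi(0)<\alpha$ when $z=z_*$. As $b\to0$, $\Pi(0)\to\int\pi_z\phi_v$ uniformly in $z$, and this limit is strictly decreasing in $z$. So for small $b$ there is $z_b\in(z_0,z_*)$ with $\Pi(0)=\alpha$, and $z_b\to z_*$. Take $z=z_b$. The test has level $\alpha$ by Proposition \ref{proPause}.

Let $\bar\nu$ be the positive measure \eqref{mix}, normalized to mass one. Since $\Pi(0)=\alpha$, its mass before normalization is $\int\rho w\ell\psi$. Adding \eqref{mix} and \eqref{parts}, we get for every $j>0$
\begin{equation}\label{gain}
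\begin{split}
\frac{e^{vj^2/2}}j\{\Pi(vj)-\Pi_*(vj)\}&=\int(\pi-\pi_*)f_j\phi_v\\
&=\int\ell(w)\psi(w)e^{jw}\Big\{\rho w\int f_j(x-w)\,\bar\nu(dx)-1\Big\}dw .
\end{split}
\end{equation}
The measure $\bar\nu$ is a mixture of the $\nu_x$ with $z_b\le x\le z_*$. By continuity, for small $b$ the last braces are positive on the whole window at $j=k$. They are nondecreasing in $j$, because $w>0$ there. Hence $\Pi(\kappa)>\Pi_*(\kappa)$ for all positive $\kappa\ge vk$.

With $k=\kappa/v$ and $\kappa>\kappa_*$, this completes the proof of Theorem \ref{thmMP}. With $k=0$, it completes the proof of Theorem \ref{thmAdm}.\qed

\subsection{Proof of Theorem \ref{thmStr}}
Write $u=u_\alpha$, $\cD^\circ=\sqrt{2\pi}\,vu\,\cD(\Pi)$ and $F(q)=\log(1+q)-q/(1+q)$. Note that $\epsilon=e^{-\rho\omega^2/2}$. It suffices to consider sequences $(\alpha,\beta)$ with $\alpha\to0$, $\epsilon\to\epsilon_0\in[0,1]$ and $q\to q_0$. If $\epsilon_0>0$, then $v\to1$. If $\epsilon_0=0$, then $F(q)\sim\epsilon$, and $v\epsilon^{1/4}\to0$ because $v\le1+\beta u^2$.

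\subsubsection{Lower bound}
Consider any test of level $\alpha$, and put
\[
h(w)=e^{\rho w^2/2}\{1-e^{\omega(w-\omega)/v}\},\qquad\underline h(w)=\inf_{x\le w}h(x).
\]
Since $\cD(\Pi)\ge\bar\Pi(\omega)-\Pi(\omega)-e^{u^2/2}\{\alpha-\Pi(0)\}$, substitution of the normal densities gives
\[
\cD^\circ\ge\frac{\epsilon\omega}{\phi(\omega)}\int(\pi-1_{(\omega,\infty)})\,h\phi .
\]
The function $\underline h$ is nonincreasing. It satisfies $0\le\underline h\le h$ to the left of $\omega$, and $\underline h=h\le0$ to the right. We may therefore replace $h$ by $\underline h$, and then $\pi$ by $\pi_z$, using \eqref{order}. With $w=\omega+y/\omega$ this yields
\begin{equation}\label{low}
\cD^\circ\ge\epsilon\int\big|\pi_z(w)-1_{\{y>0\}}\big|\,|\underline h(w)|\,e^{-y-y^2/(2\omega^2)}\,dy .
\end{equation}
Pass to a subsequence along which $\omega(z-\omega)\to\zeta\in[-\infty,\infty]$. Then $\pi_z(\omega+y/\omega)\to\min\{1,e^{2(y-\zeta)}\}$ for every $y$.

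\emph{Case $\epsilon_0>0$.} Here $\epsilon h(\omega+y/\omega)\to1-e^y$ locally uniformly. Also $h\ge1-e^{-K/v}$ to the left of $\omega-K/\omega$, for any $K>0$. Hence $\liminf\epsilon\underline h(\omega+y/\omega)\ge\min\{\epsilon_0,1-e^y\}$ for $y<0$. Note that
\[
\int_{-\infty}^0e^y\min\{\epsilon_0,1-e^y\}\,dy=\epsilon_0-\epsilon_0^2/2=q_0^2/2 .
\]
For $0\le\zeta<\infty$, Fatou's lemma in \eqref{low} now gives
\[
\liminf\cD^\circ\ge\frac{q_0^2}2e^{-2\zeta}+\int_0^\zeta(1-e^{2(y-\zeta)})(1-e^{-y})\,dy
=\frac{q_0^2}2e^{-2\zeta}+\int_0^\zeta(1-e^{-y})^2dy .
\]
For $\zeta<0$ the bound is at least its value at $0$, and for $\zeta=\infty$ it is infinite. The right side is minimal at $e^\zeta=1+q_0$, where it equals $F(q_0)$.

\emph{Case $\epsilon_0=0$.} For $y>0$, $|\underline h(\omega+y/\omega)|\ge y/(v\epsilon)\to\infty$. For $y<0$, splitting the infimum at $\omega/2$ gives
\[
\underline h(\omega+y/\omega)\ge\min\{1-e^{-u^2/2},\ \epsilon^{-1/4}(1-e^{y/v})\}\to1 .
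\]
By Fatou's lemma, $\liminf\cD^\circ/\epsilon$ is infinite if $\zeta>0$, and is at least $\int_{-\infty}^0e^ydy=1$ if $\zeta\le0$. In both cases, $\liminf\cD^\circ/F(q)\ge1$.

\subsubsection{Upper bound}
Use \eqref{optpar}, so that the window is $(0,z-a]$. The value $\Pi(0)$ is continuous in $z$, exceeds $\alpha$ at $z=\omega$ and tends to $0$ as $z\to\infty$. So some $z>\omega$ gives $\Pi(0)=\alpha$, and the test has level $\alpha$ by Proposition \ref{proPause}. Put $A=\omega a$ and $\zeta=\omega(z-\omega)$.

The equation $\Pi(0)=\alpha$ reads $\int_\omega^z\phi_v=\int_{-\infty}^z\pi\phi_v$. Direct estimates give
\[
\int_\omega^z\phi_v\ge\frac{\phi_v(z)}\omega\,v(e^{\zeta/v}-1),\qquad
\int_{z-a}^z\pi\phi_v\le\frac{\phi_v(z)}\omega\int_0^Ae^{-(2-1/v)t}dt .
\]
For the remaining part, put $t=w$ on the window and $t=z-a-w$ for $w\le0$. In both ranges $\pi(w)\phi(w)=\phi(z+a+t)$ and $|w|\le t$. Hence
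\[
\int_{-\infty}^{z-a}\pi\phi_v\le\frac1{\sqrt v}\int_0^\infty e^{t^2/2}\phi(z+a+t)\,dt=\frac{\phi(z+a)}{\sqrt v\,(z+a)}\le\frac{\phi_v(z)}\omega\,\epsilon e^{-A}.
\]
Together these bounds give
\begin{equation}\label{size}
\zeta\le v(e^{\zeta/v}-1)\le\int_0^Ae^{-(2-1/v)t}dt+\epsilon e^{-A}\le1 .
\end{equation}
Next, at $w=\omega+y/\omega$ we have $1_{\{w>\omega\}}-\pi(w)\le d(y)$, where
\[
d(y)=1_{\{0<y\le\zeta\}}-e^{-2(z/\omega)(\zeta-y)}1_{\{\zeta-A<y\le\zeta\}}.
\]
Therefore
\begin{equation}\label{gap}
\bar\Pi(\kappa)-\Pi(\kappa)\le\frac1{vu}\int d(y)\,\phi\Big(\frac{\omega-\kappa}{\sqrt v}+\frac y{vu}\Big)dy .
\end{equation}
Since $\phi$ and $|\phi'|$ are at most $\phi(0)$,
\begin{equation}\label{up}
\cD^\circ\le\Big(\int d\Big)^++\frac1{vu}\int|y\,d(y)|\,dy .
\end{equation}

\emph{Case $\epsilon_0>0$.} The last term in \eqref{up} tends to $0$. We have $e^{-2A}\to(1-q_0)/(1+q_0)$ and $1-\epsilon_0=(1-q_0^2)^{1/2}$. So \eqref{size} gives
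\[
e^\zeta\le2-(1-\epsilon)e^{-A}+o(1)=1+q_0+o(1).
\]
Thus $\int d=\zeta-(1-e^{-2A})/2+o(1)\le F(q_0)+o(1)$.

\emph{Case $\epsilon_0=0$.} Now $A^2\sim2\epsilon$, and \eqref{size} gives
\[
\zeta+\frac{\zeta^2}{2v}\le A-A^2+\frac{A^2}{2v}+\epsilon+O(A^3),\qquad\text{so}\qquad\zeta\le A-A^2+\epsilon+O(A^3).
\]
As $z/\omega=1+O(A)$, we get $\int d\le\zeta-A+(z/\omega)A^2\le\epsilon+O(A^3)$. The last term in \eqref{up} is $O(A^2/u)=o(\epsilon)$. In both cases $\limsup\cD^\circ/F(q)\le1$, which proves \eqref{sharp}.

For the sign test and fixed $\beta$, take $z=z_*$ and $A=\infty$. Then \eqref{size} still holds, and \eqref{gap} is an equality. Dominated convergence in the size equation gives $v(e^{\zeta/v}-1)\to v/(2v-1)$. Hence $\int d\to v\log\frac{2v}{2v-1}-\frac12>0$. Now \eqref{up}, together with \eqref{gap} at $\kappa=\omega$, proves \eqref{signloss}.\qed

\subsection{Proof of Theorem \ref{thmInf}}
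\subsubsection{Part (i)}
By Lemma \ref{lemInv}, $(U,W_1)$ is normal with mean $(\kappa,\kappa)$ and nonsingular covariance matrix
\[
\bC=\begin{pmatrix}2(r+\beta)&2\beta\\2\beta&v\end{pmatrix}.
\]
Its density is $p_\kappa(x,w)=C_\kappa\,p_0(x,w)e^{\kappa S(x,w)}$, where $C_\kappa>0$ and $S(x,w)=(1,1)\bC^{-1}(x,w)'$. Now put $\ell=p_0/\phi(w)$ and $L=\partial_w\log\ell$. At the point $(x,w)'=\bC(e_1,e_2)'$ we have $S=e_1+e_2$ and $L=w-e_2=\beta(2e_1+e_2)$. The choice $e_1=t(1+1/v)/2$, $e_2=-t$ gives a point $(x_0,y)$ at which
\[
y=-t/v,\qquad L=\rho t,\qquad S=-\rho t/2 .
\]
Let $\tilde\nu$ be the probability measure with density proportional to $(2z_*-w)e^{2z_*w}p_0(x,w)1_{\{w<z_*\}}$. As $\partial_wS$ is a constant, we can fix $t>0$ so large that
\begin{equation}\label{point}
L\,\{\tilde\nu(S)-S\}>\partial_wS\qquad\text{at }(x_0,y).
\end{equation}

For small $b$ and $z$ near $z_*$, use the paused rule $(z-y-b,b)$ if $|\cU_T-x_0|\le b$, and the sign rule otherwise. By the proof of Proposition \ref{proPause}, the power function is $\iint\pi p_\kappa$, where $\pi(x,\cdot)$ is \eqref{profile} for $|x-x_0|\le b$ and is $\pi_z$ otherwise.

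We repeat \S\ref{improve}, with $\psi$ multiplied by $1_{\{|x-x_0|\le b\}}$ and with $L$ in place of $\rho w$. Since $L>0$ near $(x_0,y)$, there are $z_b<z_*$ with $\Pi(0)=\alpha$ and $z_b\to z_*$. Let $\bar\nu$ be the normalization of $(\pi_{z_b}-\pi_*)p_0$. For $\kappa\ne0$, identity \eqref{gain} becomes
\[
\frac{\Pi(\kappa)-\Pi_*(\kappa)}{\kappa\,C_\kappa}=\iint\ell\psi\,e^{\kappa S}\Big\{L\int f_\kappa\big(S(\cdot)-S\big)\,d\bar\nu-\partial_wS\Big\}\,dx\,dw .
\]
The braces are nondecreasing in $\kappa$ on the support of $\psi$. By \eqref{point} and continuity, there is $\kappa_0>0$ such that, for all small $b$, they are positive there at $\kappa=-\kappa_0$. So $\Pi>\Pi_*$ on $(0,\infty)$, and $\Pi<\Pi_*<\alpha$ on $[-\kappa_0,0)$.

For $\kappa\le-\kappa_0$, we use the monotonicity of $\pi_{z_b}$ and the bound $\PP(|W_1-y|\le b)\le b$:
\[
\Pi(\kappa)\le\int\pi_{z_b}(w)\phi_v(w+\kappa_0)\,dw+b .
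\]
As $b\to0$ the right side tends to $\Pi_*(-\kappa_0)<\alpha$. The test therefore has level $\alpha$ for small $b$.

\subsubsection{Part (ii)}
Take $z=c\,u_{\alpha/6}\sim c\,u_\alpha$. Use the sign rule if $\cU_T>z$, and $\theta_t=(-1)^t$ otherwise. Under alternation the drift cancels, and $\cM_N$ is asymptotically standard normal given the training sample. Hence
\[
\Pi(\kappa)=\PP(U>z,\ W_1+I>z)+2\bar\Phi(z)\,\PP(U\le z).
\]
This is at least $\PP(U>z,W_1>z)$, which tends to $1$ at $\kappa=xu_\alpha$ for $x>c$.

To check the level, note that $W_1+I\le\lambda^++\max_s(B_1-B_s)$. The maximum has the law of $|B_1|$ and is independent of $(U,\lambda)$. So
\[
\Pi(\kappa)\le4\bar\Phi(z)+2\,\PP(U>z,\ W_1>z).
\]
With $\gamma=(1-\beta)/(1+2r-\beta)\in(0,1)$, the variable $\gamma U+(1-\gamma)W_1$ has law $\cN(\kappa,v_U)$. Thus $\Pi(\kappa)\le6\bar\Phi(z/c)=\alpha$ for $\kappa\le0$.

Now take any informed test of level $\alpha$, with critical value $z$. Given the training sample, $(\hat s/\sigma)\cM_N$ is a martingale sum plus a term bounded by $|\lambda_T|$. The increments of the martingale have conditional variance $\bar\bx'\bSig\bar\bx/(N\sigma^2)$ and bounded standardized fourth moments. It therefore converges in law to a standard normal $G$ independent of $\lambda$, and
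\[
\PP(|G|-|\lambda|>z)\le\Pi(\kappa)\le\PP(|G|+|\lambda|\ge z).
\]
At $\kappa=0$ this gives $2\bar\Phi(z+1)\PP(|\lambda|<1)\le\alpha$, so $z\ge(1-o(1))u_\alpha$. The upper bound then gives $\Pi(xu_\alpha)\to0$ for $0<x<1$. For $x\le0$ this follows from the level.

Finally, if $r\le1/3$, then $\beta\le r$ gives $\beta(1+2r-\beta)\le r(1+r)\le4/9\le(1-\beta)^2$. Hence $v_U\le1$ and $c=1$.\qed

\begin{thebibliography}{99}
\bibitem{BKR} J. Backhoff-Veraguas, S. K\"allblad and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.
\bibitem{Benes} V. E. Bene\v{s}. Girsanov functionals and optimal bang-bang laws for final value stochastic control. \emph{Stochastic Process. Appl.} 2 (1974), 127--140.
\bibitem{BT} J. Bion-Nadal and D. Talay. On a Wasserstein-type distance between solutions to stochastic differential equations. \emph{Ann. Appl. Probab.} 29 (2019), 1609--1639.
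\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38 (2010), 808--835.
\bibitem{CFZ} Z. Chen, S. Feng and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442.
\bibitem{CLZ} Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.
\bibitem{CLY} Z. Chen, R. Liu and J. Yao. Testing the deviation of a high-dimensional mean. arXiv:2603.14431.
\bibitem{CYZ} Z. Chen, X. Yan and G. Zhang. Strategic two-sample test via the two-armed bandit process. \emph{J. R. Stat. Soc. Ser. B} 85 (2023), 1271--1298.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{IW} N. Ikeda and S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. \emph{Osaka J. Math.} 14 (1977), 619--633.
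\bibitem{JMS} S. D. Jacka, A. Mijatovi\'c and D. \v{S}iraj. Mirror and synchronous couplings of geometric Brownian motions. arXiv:1304.1999.
\bibitem{Kendall} W. S. Kendall. Coupling, local times, immersions. arXiv:1212.1670.
\bibitem{KR} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.
\bibitem{LR} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}, 3rd ed. Springer, 2005.
\bibitem{WWZYS} J. Wang, Q. Wen, Y. Zhang, X. Yan and C. Shi. A two-armed bandit framework for A/B testing. arXiv:2507.18118.
\end{thebibliography}
\end{document}
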